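# Normalized Associative Reward-Penalty Automata That Share a Noise Input Learn the Semidefinite Relaxation of a Pairwise Task in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A team of two-action automata is studied in which each member runs the associative reward-penalty ($A_{R-P}$) algorithm with a small penalty, heavy-tailed threshold noise, and a weight vector kept at unit length. All members see the same $n$-dimensional random input, $n\ge4$, which carries no information about the task. The success probability is an unknown polynomial of degree two in the actions, bounded away from zero. We prove that from any initial state, after polynomially many trials, the weights with high probability solve the semidefinite relaxation of the task, up to an error that decreases as $1/n$. For weighted MAX-CUT and MAX-2SAT the team's success probability is then at least $0.878(1-1/(n-1))$ times the optimum, less any prescribed $\epsilon$. Independent automata have stable states near one half of the optimum. The result also holds for self-interested players with independent noisy evaluations in pairwise potential games. With low-temperature logistic noise, for which the reward term follows the gradient of success probability, a six-member team has a local maximum near two thirds of the optimum.

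## I. INTRODUCTION

Two ways of searching a large product space have been studied by separate communities: 1) teams of learning automata, in which each automaton chooses one coordinate and is told only whether the joint action succeeded, and 2) semidefinite relaxation, in which the coordinates are replaced by vectors, optimized, and rounded. The first needs very little information but can stop at poor local optima. The second has global guarantees but is a computation on known data. In this article we show that the first can carry out the second.

Our starting point is a suggestion of Barto and Anandan [1, Section VIII-A]. Their $A_{R-P}$ algorithm gives a learning automaton a pattern input. They proposed that such inputs, by correlating the actions of a team, might speed its search and keep it out of local optima. We prove a quantitative form of this proposal for tasks with pairwise interactions and success probabilities bounded away from zero. The input is pure noise, shown to all members. With suitably heavy-tailed threshold noise, a small penalty, and normalized weights, the learning rule optimizes the relaxation of Goemans and Williamson [2], and the action rule performs their rounding. On cut problems the team approaches the ratio $0.878$ in polynomially many trials. Exceeding that ratio is NP-hard under the Unique Games Conjecture [3], and a recent preprint [4] removes the conjecture.

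Earlier guarantees for teams are mostly local or asymptotic. Strict local maxima are stable for independent reward-inaction automata [5]. Li, Lai, and Wang [6] show that independent gradient learners can be trapped, and obtain global rates under conditions that exclude traps. Bounds derived from equilibrium or no-regret properties [7], [8] cannot exceed $1/2$ for cut games. Global optimality in a limit can be obtained by heat-bath perturbations [9] or by rare experimentation [10], without polynomial bounds on the time needed. Common random signals are used in payoff-based learning by Borowski, Marden, and Shamma [11] and, for a channel allocation game, by Cigler and Faltings [12]. We know of no earlier rule in which each member keeps a fixed number of parameters, observes no other member's action, and learns from one evaluation bit per trial, that is proved to reach a fixed ratio above $1/2$ on all cut tasks in polynomial time.

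Several ingredients of the proof are borrowed. Low-dimensional forms of the relaxation are due to Burer and Monteiro [13]. Our Lemma 3 adapts the curvature argument of Mei, Misiakiewicz, Montanari, and Oliveira [14]; see McRae and Boumal [15] for the unfrustrated case. Escape of stochastic approximation from saddle points was established by Pemantle [16] and, in polynomial time, by Ge *et al.* [17] and Daneshmand *et al.* [18], whose noise condition we use. Li and Erdogdu [19] solve the relaxation by a Langevin method with known coefficients, and Theilman *et al.* [20] implement the rounding step with stochastic neurons. What we add is the identification of the relaxation in the $A_{R-P}$ rule, a Lyapunov function that controls every sufficiently late trial using only the rule's own fluctuations, and a proof that following the gradient of success probability does not suffice.

We first review teams and relaxations, and then define the interaction and the algorithm that join them.

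## II. TEAMS OF LEARNING AUTOMATA

A team consists of $N\ge2$ automata. On each trial automaton $i$ chooses $a_i\in\{1,-1\}$, and the joint action $a$ has value $d(a)\in[0,1]$, ordinarily its probability of success. We call the task *pairwise* if

$$d(a)=\bar d+\sum_{0\le i<j\le N}w_{ij}a_ia_j,\qquad a_0=1. \tag{1}$$

The coefficients are unknown to the automata. Put $w_{ji}=w_{ij}$, $w_{ii}=0$, and

$$d_{\max}=\max_a d(a),\qquad L=\sum_{i<j}|w_{ij}|,\qquad F=\bar d+L-d_{\max}.$$

Parseval's identity gives $\sum_{i<j}w_{ij}^2\le1$, so $L\le N$. The number $F\ge0$ measures frustration. We distinguish three classes of pairwise tasks.

- An *agreement task* has $\bar d\ge L$. Equivalently, $d$ is a nonnegative combination of a constant and terms $1\pm a_ia_j$. Weighted MAX-CUT and MAX-2SAT are examples.
- A *constraint task* is any sum of nonnegative functions of two actions each.
- A *consistent task* has $F=0$, so that one joint action maximizes every term of (1).

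A joint action is a *strict local maximum* if changing any single action lowers $d$. Such points attract the averaged motion of independent reward-inaction automata [5]. Giving each automaton a lookup table indexed by a common signal does not remove them, since each entry of the table then runs a separate copy of the original team.

## III. SEMIDEFINITE RELAXATION

For unit vectors $\theta_0,\ldots,\theta_N$, let $t_{ij}=\theta_i^T\theta_j$ and

$$R(\theta)=\bar d+\sum_{i<j}w_{ij}t_{ij}.$$

The maximum $R^*$ of $R$ over unit vectors of any dimension is the value of a semidefinite program. Clearly $R^*\ge d_{\max}$.

To round the vectors, draw $x$ uniformly from the unit sphere and set $a_i=\operatorname{sgn}(\theta_0^Tx)\operatorname{sgn}(\theta_i^Tx)$. The expected value of $d(a)$ is

$$\hat M(\theta)=\bar d+\frac2\pi\sum_{i<j}w_{ij}\arcsin t_{ij}. \tag{2}$$

We use two inequalities from [2].

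(G1): For $-1\le t\le1$, $\ 1+\frac2\pi\arcsin t\ge c_{GW}(1+t)$, where $c_{GW}=0.878\ldots$

(G2): Three unit vectors $u,v,w$ lie on the same side of a uniformly random hyperplane through the origin with probability at least $0.796\,(1+u^Tv+u^Tw+v^Tw)/4$.

Both $R$ and $\hat M$ are linear in $d$. Applying (G1) to each term of an agreement task gives

$$\hat M\ge c_{GW}R,\qquad L\le\bar d\le d_{\max}. \tag{3}$$

A constraint task is a nonnegative combination of conjunctions $(1\pm a_i)(1\pm a_j)/4$. Each contributes $1/4$ to $\bar d$ and at most $3/4$ to $L$. Applying (G2) to $\theta_0,\pm\theta_i,\pm\theta_j$ gives

$$\hat M\ge0.796\,R,\qquad L\le3d_{\max}. \tag{4}$$

## IV. TEAMS WITH A COMMON INPUT

Fix a unit vector $\theta_0\in\Re^n$ and a number $\beta\in(0,1)$. At the start of each trial, every automaton receives the same unit vector $x\in\Re^n$. It is drawn independently of the past, with density

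$$1+\beta\operatorname{sgn}(\theta_0^Tx) \tag{5}$$

relative to the uniform distribution on the sphere. The tilt toward $\theta_0$ takes the place of a bias input. The distribution does not depend on the task.

After acting, automaton $i$ receives $b_i=1$ (success) or $b_i=-1$ (failure). Given the joint action, these evaluations are independent of $x$ and of the past. We allow two arrangements.

*Common evaluation.* All the $b_i$ are equal, and they indicate success with probability $d(a)$.

*Individual evaluation.* The $b_i$ are independent given $a$, with success probabilities $d_i(a)$ such that $d_i-d$ does not depend on $a_i$. The automata are then self-interested players in a game with potential $d$.

In either case an automaton observes only $x$, its own action, and its own evaluation.

## V. THE NORMALIZED $A_{R-P}$ ALGORITHM

Automaton $i$ stores a unit vector $\theta_i\in\Re^n$. As in [1], it emits $a_i=1$ if $\theta_i^Tx+\eta_i>0$ and $a_i=-1$ otherwise. The noises $\eta_i$ are independent across automata and trials. We take them to be symmetric about zero, with

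$$Pr\{|\eta_i|\le s\}=\psi(s)=\frac{\beta s^\alpha}{1-\beta+\beta s^\alpha},\qquad s\ge0, \tag{6}$$

where $\alpha>0$. Their distribution function is continuous and strictly increasing, as required in [1]. Extending $\psi$ to an odd function, we have

$$m_i=E\{a_i\mid\theta_i,x\}=\psi(\theta_i^Tx).$$

The update is the $A_{R-P}$ step followed by a normalization of the kind used by Oja [21]:

$$\theta_i\leftarrow\frac{\theta_i+\rho y_ix}{\|\theta_i+\rho y_ix\|},\qquad
y_i=\begin{cases}a_i-m_i,&\text{if }b_i=1;\\ \lambda(-a_i-m_i),&\text{if }b_i=-1.\end{cases} \tag{7}$$

We write $\theta(k)$ for the state $(\theta_1,\ldots,\theta_N)$ on trial $k$. Performance is measured by $M(\theta)=E\{d(a)\mid\theta\}$, and we put $M_k=M(\theta(k))$.

The connection with Section III is easiest to see in a limit. For $\lambda=0$, and with $m_0=1$,

$$E\{y_ix\mid\theta\}=E\Big\{(1-m_i^2)\sum_jw_{ij}m_j\,x\Big\}. \tag{8}$$

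As $\alpha\to0$, the noise is negligible with probability $\beta$ and overwhelming otherwise, so $m_i$ tends to $\beta\operatorname{sgn}(\theta_i^Tx)$. The factor $1-m_i^2$ then ceases to depend on $x$. Moreover $E\{\operatorname{sgn}(\theta_j^Tx)\,x\}$ is a fixed multiple of $\theta_j$. Hence (8) becomes a multiple of $\sum_jw_{ij}\theta_j$, which is the gradient of $R$. The team's performance is approximately $\hat M$, but the function it climbs is $R$.

## VI. CONVERGENCE THEOREM

Fix $\epsilon,\gamma\in(0,1/2]$. We impose the following conditions.

(C1): The task is pairwise. Under common evaluation, $d(a)\ge\gamma$ for all $a$. Under individual evaluation, $\gamma\le d_i(a)\le1-\gamma$ for all $i$ and $a$.

(C2): The inputs have density (5), with $n\ge4$ and $\beta=1-\epsilon/4$.

(C3): The threshold noise has distribution (6).

(C4): $0<\alpha\le\rho$ and $0\le\lambda\le\rho$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $Q=(Nn/(\epsilon\gamma))^C$, assume (C1)–(C4), and run (7) from any initial state with a constant step size $\rho\le1/Q$. Then for each $k\ge Q/\rho^2$, with probability at least $1-\exp(-1/(Q\rho))$, all of the following hold.*

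*(a) The weights satisfy*
$$R(\theta(k))\ge R^*-\Gamma-\epsilon,\qquad\text{where }\ \Gamma=\min\Big\{\frac L{n-1},\frac{2F}{n-3}\Big\}.$$

*(b) If the task is an agreement task, then*
$$M_k\ge c_{GW}\Big(1-\frac1{n-1}\Big)d_{\max}-\epsilon.$$

*(c) If the task is a constraint task, then*
$$M_k\ge0.796\Big(1-\frac3{n-1}\Big)d_{\max}-\epsilon.$$

*(d) $M_k\ge d_{\max}-\sqrt{6LF}-\epsilon$. In particular, $M_k\ge d_{\max}-\epsilon$ if the task is consistent.*

*If instead $\rho_k=k^{-1/4}/4$, and $\alpha$ and $\lambda$ are varied so that (C4) holds on every trial, then with probability 1 statements (a)–(d) hold for all sufficiently large $k$.*

The proof is in Appendix II.

**Remarks**

1) With $\rho=Q^{-2}$, the conclusions hold on any given trial after $Q^5$ with probability at least $1-e^{-Q}$. The constant $C$ is large, and we claim no practical rate. To come within $O(\epsilon)$ of the constants in (b) and (c), each automaton needs $O(1/\epsilon)$ weights, whatever the size of the team. For consistent tasks four weights suffice.

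2) The constant in (b) is best possible under standard assumptions. Let $d$ be $\gamma$ plus $1-\gamma$ times the fraction of edges cut in a graph, with $\gamma$ a small constant. A polynomial-time learner with a fixed ratio above $c_{GW}$ on all such tasks would give a randomized MAX-CUT algorithm with ratio above $c_{GW}$. That approximation problem is NP-hard under the Unique Games Conjecture [3], and unconditionally according to [4].

3) Over a finite horizon, normalization can be replaced by a choice of step size. Start from unit vectors, omit the division in (7), and let automaton $i$ use the step size $\rho\|\theta_i\|$. The directions $\theta_i/\|\theta_i\|$ then obey (7), except that the argument of $\psi$ is multiplied by $\|\theta_i\|$. For $k\le1/\alpha$ we have $\alpha\,|\log\|\theta_i\||\le4\rho$. Since $\psi(s)$ is a shifted logistic function of $\alpha\log s$, each $m_i$ changes by at most $\rho$. Lemmas 1 and 2 already allow errors of this order, and Lemma 4 does not require a Markov process. The constant-step part of the theorem therefore holds for the directions when $Q/\rho^2\le k\le1/\alpha$, and $\alpha$ may be chosen arbitrarily small.

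4) The theorem of [1] assumes linearly independent patterns and square-summable step sizes. Neither assumption holds here. Dependence among the patterns is what makes an automaton generalize across inputs instead of acting as a lookup table.

## VII. COMPARISON WITH OTHER ALGORITHMS

Two tasks show why the input and the choice of noise both matter.

### A. Task 1

There are $2m$ automata, labeled $i$ and $i'$ for $1\le i\le m$, with $m$ even. Let $d(a)$ be $\gamma$ plus $1-\gamma$ times the fraction of ordered pairs $i\ne j$ for which $a_i\ne a_{j'}$. The task is consistent and $d_{\max}=1$.

Set $a_i=a_{i'}=1$ for half of the indices and $a_i=a_{i'}=-1$ for the rest. Each automaton then disagrees with $m/2$ of its $m-1$ partners. This is a strict local maximum, and its value tends to $1/2$ as $m\to\infty$ and $\gamma\to0$. It attracts the averaged motion of independent or lookup-table reward-inaction automata. By Theorem 1(d), a team with a four-dimensional common input reaches value $1-\epsilon$ in polynomially many trials, even when started at this point.

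### B. Task 2

Take $m=3$ and $0<\nu\le1/20$, and let

$$d(a)=\frac{1-\nu}6\,\#\{(i,j):i\ne j,\ a_i\ne a_{j'}\}+\frac\nu3\,\#\{i:a_i=a_{i'}\}.$$

This is an agreement task with $d\ge\nu$ and $d_{\max}\ge1-\nu$.

Keep the common input and the normalization, but replace (6) by the logistic distribution $1/(1+e^{-s/T})$ used in the simulations of [1]. Now $\psi(s)=\tanh(s/2T)$, so $1-\psi^2=2T\psi'$, and (8) is $2T$ times the gradient of $M$. With $\lambda=0$ the rule is thus an instance of Williams' REINFORCE [22], and its averaged motion is gradient ascent of $M$ on the product of spheres.

**Theorem 2.** *Fix $n\ge4$ and $\nu\in(0,1/20]$, and consider Task 2 with logistic noise and unit weight vectors. There is a compact set $\mathcal U$ of states such that, for all sufficiently small $T$,*

$$\max_{\partial\mathcal U}M<\max_{\mathcal U}M=\frac{2+\nu}3+o(1),$$

*where $o(1)$ refers to $T\to0$. Hence, from a nonempty open set of initial states, the gradient flow of $M$ stays in $\mathcal U$ forever.*

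The proof is in Appendix I. The theorem concerns the averaged motion and does not exclude escape by rare fluctuations. For $\nu=1/20$ and $n=30$, the trapped value is about $0.683$, whereas Theorem 1(b) guarantees more than $0.8$ for small $\epsilon$.

## VIII. DISCUSSION

### A. Collective Behavior of Learning Automata

A central learner that observed all the actions could estimate the coefficients in (1) and solve the relaxation directly. Theorem 1 shows that the same quality is reached by automata that have no identities, do not know with whom they interact, and store no model.

A common goal is not needed either. Give a graph edge weights with sum one. Let player $i$ succeed with probability $1/4$ plus half the weight of its own cut edges. This is individual evaluation, with $d$ equal to half the weight of the cut. Such games have strict Nash equilibria near one half of the best cut, as the graph of Task 1 shows. The players of Theorem 1 approach the ratio $0.878$ from every initial state. We do not claim that their play is an equilibrium.

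### B. Learning Without Following the Gradient

The reward term of the $A_{R-P}$ rule is usually explained as an estimate of the gradient of expected success. That explanation is exact for logistic noise, and Theorem 2 shows that it leaves poor local maxima. At low temperature a logistic automaton learns only from inputs near its decision boundary. With the noise (6), it learns about equally from all inputs, and so climbs a different function. The value of climbing a surrogate is familiar from non-oblivious local search [23]. Here the surrogate is selected by the tail of the threshold noise.

Our proof depends on the pairwise form (1), on two actions per automaton, and on an external source of common noise. We have not treated interactions of higher order, or unnormalized weights with a single step size shared by the whole team.

## IX. CONCLUSION

We have shown that, on pairwise tasks satisfying (C1), normalized $A_{R-P}$ automata with heavy-tailed noise, a small penalty, and a common random input approximately solve and round a semidefinite program in polynomially many trials. The linear parameterization of action probabilities was introduced in [1] to save storage and permit generalization. In a team it has a further effect: on agreement tasks it yields the best approximation ratio that any efficient method is expected to attain.

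## APPENDIX I: COMPARISON WITH GRADIENT ASCENT

Here we prove Theorem 2. For unit vectors $u,v$ at angle $\phi$, let $K_T(\phi)=E\{\psi(u^Tx)\psi(v^Tx)\}$. The integrand is even in $x$, so we may take $x$ uniform. Writing $\angle$ for angle,

$$M=\frac12-\frac{1-\nu}{12}\sum_{i\ne j}K_T(\angle(\theta_i,\theta_{j'}))+\frac\nu6\sum_iK_T(\angle(\theta_i,\theta_{i'})). \tag{9}$$

We need two facts about $K_T$.

*Angles away from $0$ and $\pi$.* Let $J(s,t)=E\{\operatorname{sgn}(u^Tx+s)\operatorname{sgn}(v^Tx+t)\}$. Then $K_T(\phi)=E\{J(T\eta,T\eta')\}$ for independent standard logistic variables $\eta,\eta'$. Let $p$ be the density of $u^Tx$. Let $G(z)=E\{\operatorname{sgn}(Z+z)\}$, where $Z$ is a coordinate of a uniform unit vector in $\Re^{n-1}$. Conditioning on $u^Tx=-s$ gives

$$\frac{\partial J}{\partial s}=2p(s)\,G\Big(\frac{t-s\cos\phi}{\sqrt{1-s^2}\,\sin\phi}\Big),$$

and symmetrically for $t$. So $J$ is smooth near the origin, where both pure second derivatives equal $-2p(0)G'(0)\cot\phi$. Since $J$ is bounded, its second-order Taylor remainder is $O(|s|^3+|t|^3)$ everywhere. The linear and mixed terms have mean zero. Therefore, uniformly on compact subsets of $(0,\pi)$,

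$$K_T(\phi)=\tilde K(\phi)+O(T^3),\qquad\tilde K(\phi)=1-\frac{2\phi}\pi-AT^2\cot\phi, \tag{10}$$

where $A>0$ depends only on $n$.

*Small angles.* Write the projection of $x$ on the plane of $u,v$ in polar coordinates. This exhibits $K_T$ as an average of autocorrelation functions on the circle. Hence $K_T(\phi)=\sum_lq_l\cos l\phi$ with all $q_l\ge0$. As $T\to0$, $K_T$ tends boundedly to $1-2\phi/\pi$, so $q_l\to8/(\pi l)^2$ for odd $l$. For $\phi\le r$,

$$K_T(0)-K_T(\phi)\ge\frac{\phi^2}3\sum_{l\le1/r}l^2q_l.$$

Thus for any $\Lambda$ we can choose $r\le1/10$ such that, for all small $T$,

$$K_T(0)-K_T(\phi)\ge\Lambda\phi^2,\qquad0\le\phi\le r. \tag{11}$$

*The trapping region.* Let $\omega_i=\angle(\theta_i,\theta_{i'})$, let $u_i$ be the midpoint of the arc joining $\theta_i$ to $\theta_{i'}$, and let $\phi_{ij}=\angle(u_i,u_j)$. Define $\mathcal U$ by the inequalities $\omega_i\le r$ and $|\phi_{ij}-2\pi/3|\le r$. Let $\theta^\circ\in\mathcal U$ have all $\omega_i=0$ and all $\phi_{ij}=2\pi/3$.

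The vectors $\theta_i,\theta_{i'}$ arise from $u_i$ by opposite geodesic displacements of length $\omega_i/2$. The sum

$$\tilde K(\angle(\theta_i,\theta_{j'}))+\tilde K(\angle(\theta_{i'},\theta_j))$$

is an even function of the pair of displacements at $u_i$ and $u_j$. Its second derivatives are bounded by an absolute constant when $r\le1/10$ and $AT^2\le1$. It therefore differs from $2\tilde K(\phi_{ij})$ by at most $C_0(\omega_i^2+\omega_j^2)$, with $C_0$ absolute. Choose $\Lambda=6(C_0+1)/\nu$, and then $r$ as in (11). By (9)–(11), on $\mathcal U$,

$$M(\theta)-M(\theta^\circ)\le-\frac{1-\nu}6\sum_{i<j}\big[\tilde K(\phi_{ij})-\tilde K(2\pi/3)\big]-\sum_i\omega_i^2+O(T^3).$$

For small $T$ and $|\phi-2\pi/3|\le r$, we have $\tilde K'<0$ and $\tilde K''\ge c_1T^2$ for some $c_1>0$. Also $\sum_{i<j}\phi_{ij}\le2\pi$, because the perimeter of a spherical triangle is at most $2\pi$. Expanding $\tilde K$ about $2\pi/3$, we obtain, for some $c_2>0$,

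$$M(\theta)-M(\theta^\circ)\le-c_2T^2\sum_{i<j}(\phi_{ij}-2\pi/3)^2-\sum_i\omega_i^2+O(T^3).$$

On $\partial\mathcal U$ one of the defining inequalities is an equality, so the right side is negative for small $T$. On all of $\mathcal U$ it is at most $O(T^3)$. Finally, (9) gives $M(\theta^\circ)\to(2+\nu)/3$. Since $M$ does not decrease along its gradient flow, a trajectory that starts in $\mathcal U$ with $M>\max_{\partial\mathcal U}M$ cannot leave.

Q.E.D.

## APPENDIX II: CONVERGENCE PROOF

Here we prove Theorem 1. In (P1)–(P3) and Lemmas 1 and 2, expectations are conditional on the current state, $\rho\le1/4$, and the constants in $O(\cdot)$ are absolute. Let $\Delta=(\Delta_1,\ldots,\Delta_N)$ be the change of state in one trial. Put $P_i=I-\theta_i\theta_i^T$ and $Pv=(P_1v_1,\ldots,P_Nv_N)$. Extend $R$ off the spheres by

$$f(\theta)=R(\theta_0,\theta_1/\|\theta_1\|,\ldots,\theta_N/\|\theta_N\|).$$

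On the spheres, $\nabla_if=P_i\sum_jw_{ij}\theta_j$. Wherever all $\|\theta_i\|\ge1/2$, the function $f$ and its first five derivatives have operator norm $O(N)$. We begin with three properties of the algorithm.

(P1): Since $|y_i|\le2$, we have $\|\Delta_i\|\le4\rho$ and $\Delta_i=\rho y_iP_ix+O(\rho^2)$. Let $r_i$ be the indicator of $b_i=1$. As $\lambda\le\rho$,

$$\Delta_i=\rho\,r_i(a_i-m_i)P_ix+O(\rho^2).$$

(P2): Let $\bar m_i=\beta\operatorname{sgn}(\theta_i^Tx)$ for $i\ge1$, and $\bar m_0=m_0=1$. Under (5), an even function of $x$ has the same mean as under the uniform distribution. An odd function has $\beta$ times the uniform mean of its product with $\operatorname{sgn}(\theta_0^Tx)$. Consequently, for all $0\le i\ne j\le N$,

$$E\{\bar m_jx\}=\beta\kappa\theta_j,\qquad E\{\bar m_i\bar m_j\}=\frac{2\beta^2}\pi\arcsin t_{ij}.$$

Here $\kappa$ is the mean absolute value of a coordinate of a uniform unit vector, so $1/n\le\kappa\le1$.

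(P3): For $0\le s\le1$ we have $\beta s^\alpha\le\psi(s)\le\beta$. Hence $|m_i|\le\beta$ and $|m_i-\bar m_i|\le\alpha\log(1/|\theta_i^Tx|)$ for $i\ge1$. A coordinate of a uniform unit vector has density at most $\sqrt n/2$. Therefore

$$E|m_i-\bar m_i|\le\alpha\sqrt n\le\rho\sqrt n.$$

**Lemma 1.** *Let $c=\beta(1-\beta^2)\kappa$. Then*

$$\|E\{\Delta\}-c\rho\nabla f\|=O(N^2\sqrt n\,\rho^2),\qquad|M-\hat M|\le1-\beta^2+O(N\sqrt n\,\rho).$$

*Proof:* Given $x$, the actions are independent with means $m_j$. Since $d_i-d$ does not depend on $a_i$, under either form of evaluation

$$E\{r_i(a_i-m_i)\mid x\}=E\{d(a)(a_i-m_i)\mid x\}=(1-m_i^2)\sum_jw_{ij}m_j.$$

By (P3), replacing the right side by $(1-\beta^2)\sum_jw_{ij}\bar m_j$ causes a mean absolute error of at most $3L\rho\sqrt n$. Multiplying by $P_ix$ and using (P1) and (P2) gives the first claim.

Next, $M=\bar d+\sum_{i<j}w_{ij}E\{m_im_j\}$. By (P2) and (P3), this is within $2L\rho\sqrt n$ of $\bar d+\beta^2(\hat M-\bar d)$. Both $\bar d$ and $\hat M$ lie in $[0,1]$, which gives the second claim.

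Q.E.D.

**Lemma 2.** *For every unit vector $v\in\Re^{nN}$,*

$$E\{(v^T\Delta)^2\}\ge\rho^2\Big[\frac{\gamma(1-\beta^2)}{2n}\|Pv\|^2-O(N\rho)\Big].$$

*Proof:* Let $z_i=(a_i-m_i)(P_iv_i)^Tx$ and $Y=\sum_ir_iz_i$. Then $|Y|\le2\sqrt N$, and by (P1), $v^T\Delta=\rho Y+O(\sqrt N\rho^2)$.

Under common evaluation, $E\{Y^2\mid x,a\}\ge\gamma(\sum_iz_i)^2$, and the $z_i$ are independent and centered given $x$. Under individual evaluation, $E\{Y^2\mid x,a\}$ is at least the conditional variance $\sum_id_i(1-d_i)z_i^2$. In both cases

$$E\{Y^2\}\ge\frac\gamma2\sum_iE\{z_i^2\}.$$

Finally, $E\{z_i^2\}\ge(1-\beta^2)\|P_iv_i\|^2/n$, because $|m_i|\le\beta$ and $E\{xx^T\}=I/n$.

Q.E.D.

The next lemma uses the random tangent direction of [14].

**Lemma 3.** *Let $\delta>0$ and $\mu=\delta/(8N^2n)$. Suppose that a state satisfies $R(\theta)<R^*-\Gamma-\delta$ and $\|\nabla f\|\le\mu/2$. Then the Hessian $H$ of $f$ has a unit eigenvector $v$ with eigenvalue at least $\mu$ and $\|Pv\|^2\ge3/4$.*

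*Proof:* Let $\xi_i\perp\theta_i$ for $0\le i\le N$, and put $\Omega_i=\xi_i\theta_i^T-\theta_i\xi_i^T$. The curve

$$\theta_i[s]=e^{-s\Omega_0}e^{s\Omega_i}\theta_i$$

stays on the spheres and keeps $\theta_0$ fixed. The common rotation $e^{-s\Omega_0}$ does not affect $R$. So the second derivative of $R$ along the curve at $s=0$ is

$$q(\xi)=\sum_{i<j}w_{ij}\big[2\xi_i^T\xi_j-(\|\xi_i\|^2+\|\xi_j\|^2)t_{ij}\big].$$

Let $u_0,\ldots,u_N\in\Re^{N+1}$ attain $R^*$. Take $\xi_i=P_iZu_i$, where $Z$ is an $n\times(N+1)$ matrix of independent standard normal variables. Then

$$E\{\xi_i^T\xi_j\}=u_i^Tu_j\operatorname{tr}(P_iP_j)=u_i^Tu_j\,(n-2+t_{ij}^2),$$

and so

$$\tfrac12E\{q(\xi)\}\ge(n-1)(R^*-R)-\sum_{i<j}|w_{ij}|(1-t_{ij}^2).$$

The last sum is at most $L$. Since $1-t^2\le2(1\pm t)$, it is also at most $2(\bar d+L-R)\le2F+2(R^*-R)$. Whichever term defines $\Gamma$, it follows that $E\{q(\xi)\}\ge2\delta$.

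We also have $E\{\sum_i\|\xi_i\|^2\}=(N+1)(n-1)\le2Nn$. Since $q$ is quadratic, some $\xi$ with $\sum_i\|\xi_i\|^2=1$ has $q(\xi)\ge\delta/(Nn)$. For this $\xi$, the velocity and acceleration of the curve satisfy $\|\dot\theta\|^2\le4N$ and $\|\ddot\theta\|\le4\sqrt N$. From

$$q(\xi)=\dot\theta^TH\dot\theta+\nabla f^T\ddot\theta$$

we get $\dot\theta^TH\dot\theta\ge\delta/(2Nn)$. The largest eigenvalue of $H$ is therefore at least $\mu$.

Let $v$ be a unit eigenvector for it, and write $v'=v-Pv=(s_1\theta_1,\ldots,s_N\theta_N)$. Differentiating the identities $\theta_i^T\nabla_if=0$ gives $Hv'=-(s_1\nabla_1f,\ldots,s_N\nabla_Nf)$. Hence

$$\mu\|v'\|^2\le v'^THv\le\|\nabla f\|\,\|v'\|,$$

and $\|v'\|\le1/2$.

Q.E.D.

We now prove a general statement about stochastic approximation. Let $B\ge2$. Let $\{\theta(k)\}$ be an adapted process in a compact subset of a Euclidean space. Suppose that, within distance $1/B$ of this set, a smooth function $f$ and its first five derivatives are bounded in operator norm by $B$. Write $g=\nabla f$, let $H$ be the Hessian, and fix $f^\circ$ with $|f^\circ|\le B$. Assume that each increment $\Delta$ satisfies the following, with expectations conditional on the past.

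(A1): $\|\Delta\|\le B\sigma$ and $\|E\{\Delta\}-\sigma g\|\le B\sigma^2$.

(A2): If $f<f^\circ$ and $\|g\|\le1/B$, then $H$ has a unit eigenvector $v$ with eigenvalue at least $1/B$ and $E\{(v^T\Delta)^2\}\ge\sigma^2/B$.

**Lemma 4.** *There is an absolute constant $C'$ such that, if $0<\sigma\le B^{-C'}$ and $k\ge1+4B/\sigma^2$, then*

$$Pr\{f(\theta(k))<f^\circ-1/B\}\le\exp\big(-1/(B^{C'}\sigma)\big).$$

*Proof:* We add to $f$ a small term that measures the part of the gradient lying in unstable directions. The noise increases this term at a saddle point, and the mean motion does little to decrease it. Throughout, $O_B(X)$ denotes a quantity bounded by $X$ times an absolute power of $B$.

*Step 1: The Lyapunov function.* Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\tau(t)=\chi(Bt)\chi(B+1-t)$. This function vanishes for $t\le0$ and equals $1$ on $[1/B,B]$. Define

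$$S=\tau(H),\qquad z=Sg.$$

Then $\|S\|\le1$, and $S^2H$ is positive semidefinite.

To bound the derivatives of $S$, use the Fourier representation $\tau(H)=\int\hat\tau(\omega)e^{i\omega H}d\omega$. By Duhamel's formula, the $l$th derivative of $H\mapsto e^{i\omega H}$ on symmetric matrices has norm at most $|\omega|^l$. Also $\int(1+|\omega|)^3|\hat\tau|\,d\omega$ is at most a constant times $\int(|\tau|+|\tau^{(5)}|)\,dt=O_B(1)$. Thus the first three derivatives of $S$ and $z$ are $O_B(1)$. Let $B_1\ge1$ be a power of $B$ that bounds the first derivative $DS$.

Put $q_0=(4B^7B_1)^{-2}$, and define

$$h(q)=B^6\int_0^q\big[1-\chi(2t/q_0-1)\big]dt,\qquad\Phi=f+h(\|z\|^2).$$

We have $0\le h'\le B^6$, with $h'=B^6$ on $[0,q_0/2]$ and $h'=0$ on $[q_0,\infty)$. In particular,

$$f\le\Phi\le f+\frac1{2B}. \tag{12}$$

The first three derivatives of $\Phi$ are $O_B(1)$. Since $\|z\|\le\|g\|$, we also have $\nabla\Phi=O_B(\|g\|)$.

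*Step 2: First-order drift.* The derivative of $z$ in a direction $u$ is $Dz[u]=SHu+DS[u]g$. Hence

$$g^T\nabla\Phi=\|g\|^2+2h'\big(g^TS^2Hg+z^TDS[g]g\big).$$

Where $h'\ne0$ we have $\|z\|\le\sqrt{q_0}$. Therefore

$$g^T\nabla\Phi\ge(1-2B^6B_1\sqrt{q_0})\|g\|^2\ge\tfrac12\|g\|^2. \tag{13}$$

*Step 3: Second-order drift.* We claim that wherever $f<f^\circ$,

$$\tfrac12E\{\Delta^T\nabla^2\Phi\,\Delta\}\ge2\sigma^2-O_B(\|g\|\sigma^2). \tag{14}$$

If $\|g\|^2>q_0/2$, this is immediate, since $1/\|g\|=O_B(1)$ and the left side is $O_B(\sigma^2)$. Otherwise $\|g\|\le1/B$, $h'=B^6$, and $h''=0$. Then

$$\tfrac12\Delta^T\nabla^2\Phi\,\Delta=\tfrac12\Delta^TH\Delta+B^6\|SH\Delta\|^2+O_B(\|g\|\sigma^2).$$

The first term is at least $-B^3\sigma^2/2$. With $v$ as in (A2), $\|SH\Delta\|^2\ge(v^T\Delta)^2/B^2$, so the second term has mean at least $B^3\sigma^2$. As $B\ge2$, this proves (14).

Let $\delta\Phi$ be the change of $\Phi$ in one step. Taylor's theorem, (A1), (13), and (14) give, wherever $f<f^\circ$,

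$$E\{\delta\Phi\}\ge\tfrac12\sigma\|g\|^2+2\sigma^2-O_B(\|g\|\sigma^2+\sigma^3)\ge\tfrac14\sigma\|g\|^2+\sigma^2. \tag{15}$$

The last inequality uses $O_B(\|g\|\sigma^2)\le\frac14\sigma\|g\|^2+O_B(\sigma^3)$, and holds if $C'$ is large enough.

*Step 4: Concentration.* At every state, $|\delta\Phi|\le B_2(\sigma\|g\|+\sigma^2)$ for some power $B_2\ge B$ of $B$. Let $s=1/(8B_2^2\sigma)$, so that $s|\delta\Phi|\le1$. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, together with (15), we find that wherever $f<f^\circ$,

$$E\{e^{-s\,\delta\Phi}\}\le1-s\big(\tfrac14\sigma\|g\|^2+\sigma^2\big)+2s^2B_2^2(\sigma^2\|g\|^2+\sigma^4)\le1-\tfrac12s\sigma^2.$$

Let $V_k=\exp\big(s[f^\circ-\Phi(\theta(k))]\big)$. If $f(\theta(k))\ge f^\circ$, then $V_k\le1$ and $V_{k+1}\le e$. Taking full expectations,

$$E\{V_{k+1}\}\le(1-\tfrac12s\sigma^2)E\{V_k\}+e.$$

Since $V_1\le e^{2sB}$, we have $E\{V_k\}\le1+2e/(s\sigma^2)$ for $k\ge1+4B/\sigma^2$. By (12), the event in the lemma implies $V_k>e^{s/(2B)}$. By Markov's inequality its probability is at most

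$$\big(1+16eB_2^2/\sigma\big)\exp\big(-1/(16BB_2^2\sigma)\big).$$

For $C'$ large enough and $\sigma\le B^{-C'}$, this is at most the stated bound.

Q.E.D.

*Proof of Theorem 1:* Let $\delta=\epsilon^2/(64N)$, $f^\circ=R^*-\Gamma-\delta$, and $\sigma=c\rho$. Note that $\epsilon/(8n)\le c\le1$. Let $B$ be a sufficiently large absolute power of $Nn/(\epsilon\gamma)$, with $B\ge1/\delta$ and $B\ge2/\mu$.

Property (P1) and Lemma 1 give (A1). If $f<f^\circ$ and $\|g\|\le1/B$, Lemma 3 supplies an eigenvector $v$ with eigenvalue at least $1/B$. For $\rho\le1/Q$ with $C$ large, Lemma 2 gives

$$E\{(v^T\Delta)^2\}\ge\frac{\gamma(1-\beta^2)\rho^2}{4n}\ge\frac{\sigma^2}B.$$

This is (A2). By Lemma 4, for $C$ large enough and $k\ge Q/\rho^2$,

$$R(\theta(k))\ge R^*-\Gamma-2\delta \tag{16}$$

with probability at least $1-\exp(-1/(Q\rho))$. This proves (a).

By Lemma 1, $M_k\ge\hat M(\theta(k))-3\epsilon/4$. Since $R^*\ge d_{\max}$ and $2\delta\le\epsilon/4$, combining (16) with (3) proves (b), and combining it with (4) proves (c).

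For (d), let $s_{ij}=\operatorname{sgn}w_{ij}$. Since $\Gamma\le2F$, inequality (16) gives

$$\sum_{i<j}|w_{ij}|(1-s_{ij}t_{ij})=\bar d+L-R\le3F+2\delta.$$

Using (2), the inequality $\frac2\pi\arccos t\le\sqrt{2(1-t)}$, and the Cauchy–Schwarz inequality,

$$\bar d+L-\hat M=\frac2\pi\sum_{i<j}|w_{ij}|\arccos(s_{ij}t_{ij})\le\sqrt{2L(3F+2\delta)}\le\sqrt{6LF}+\frac\epsilon4.$$

As $\bar d+L\ge d_{\max}$, this proves (d).

Finally, let $\rho_k=k^{-1/4}/4$. For large $k$ and $k-k^{2/3}\le j\le k$, we have $0\le\rho_j-\rho_k\le\rho_k^2$. So (A1) and (A2) hold throughout this interval with $\sigma=c\rho_k$ and a value of $B$ independent of $k$. The length of the interval eventually exceeds $1+4B/\sigma^2$, which is of order $k^{1/2}$. By Lemma 4, the probability that (16) fails on trial $k$ is at most $\exp(-c'k^{1/4})$ for some $c'>0$. These probabilities are summable. By the Borel–Cantelli lemma, with probability 1, (16) and hence (a)–(d) hold for all large $k$.

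Q.E.D.
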